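# GRADIENT METHODS WITH FINITE-DIMENSIONAL INITIAL SETS FOR THE LJUSTERNIK-SCHNIRELMANN CRITICAL VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — Let $g$ be an even functional on a Hilbert space whose gradient is strongly continuous and, on the unit ball, is Lipschitzian and satisfies $(g'(x),x)>0$ for $x\ne0$. A normalized gradient iteration is applied to the unit sphere of one fixed, sufficiently large Galerkin subspace. If $g$ is of class $C^2$ near the critical vectors of the $k$-th Ljusternik-Schnirelmann level, the resulting max-min values converge geometrically to this level. The level need not be isolated, and the critical vectors need not be isolated or nondegenerate. The range of convergence factors is sharp, and the smoothness assumption cannot be omitted.

**Résumé.** — Sous les hypothèses ci-dessus, la méthode du gradient, appliquée à la sphère d'un sous-espace de Galerkin fixé et assez grand, fournit la $k$-ième valeur critique de Ljusternik-Schnirelmann avec une vitesse géométrique, même si cette valeur n'est pas isolée.

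## 1. INTRODUCTION

For an even functional $g$ on a Hilbert space, the Ljusternik-Schnirelmann theory gives solutions of the problem

$$\mu x-g'(x)=0,\qquad \|x\|=1,$$

on a sequence of max-min levels $\gamma_1\ge\gamma_2\ge\dots$ (see S. Fučík, J. Nečas, J. Souček and V. Souček [7]). Galerkin approximations, in which the dimension tends to infinity, are studied by F. E. Browder [3].

A gradient iteration for $\gamma_k$ was given by A. Kratochvíl and J. Nečas [10], following J. Nečas [12]; for further work and numerical applications see J. Nečas, A. Lehtonen and P. Neittaanmäki [13]. The main theorem of [10, section 3] assumes that some interval $(\gamma_k-\varepsilon,\gamma_k)$ contains no critical value, and that a set of order at least $k$ on which $g>\gamma_k-\varepsilon$ is already known. It gives no rate. Convergence of a whole sequence of iterates is obtained there when the critical vectors are isolated.

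Methods for individual saddle points are given by Y. Li and J. Zhou [11], by Z. Chen, W. Liu, Z. Xie and W. Yi [5], and by Q. Du and B. Shi [6]. The rates in [5] and [6] are local and concern nondegenerate points. The inverse iteration of V. Bobkov and T. Galimov [2] for the $p$-Laplacian is shown to reach the second eigenvalue when this is isolated and the initial value is close to it.

Here we start the iteration of [10] on the sphere of a fixed Galerkin subspace and take the max-min over subsets of this sphere. We assume that $g$ is of class $C^2$ near the critical vectors of level $\gamma_k$. Theorem 3.1 shows that every sufficiently large subspace then yields the exact value $\gamma_k$, and corresponding critical vectors, with geometric convergence. No isolatedness or nondegeneracy is assumed, and no good initial set has to be supplied. This is a nonlinear counterpart of the convergence theorem for simultaneous iteration (H. Rutishauser [15]). It follows that, for each such $g$ and $k$, polynomially many evaluations of $g$ and $g'$ in $1/\varepsilon$ determine $\gamma_k$ to within $\varepsilon$. We do not estimate the required dimension or the degree of the polynomial.

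Section 4 shows that the rate is sharp, that the smoothness assumption cannot be omitted, and that the theorem of [10] is false without its gap assumption even for $C^\infty$ functionals.

## 2. CONSTRUCTION OF INITIAL VECTORS IN A FINITE-DIMENSIONAL SUBSPACE

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space with closed unit ball $B$ and unit sphere $S$. We write $\pi(z)=z/\|z\|$, so that

$$\|\pi(z)-\pi(z')\|\le 2\|z-z'\|/\|z'\|. \tag{2.1}$$

Let $E_m$ be finite-dimensional subspaces whose orthogonal projections satisfy $P_mx\to x$ for each $x\in H$. Put $Q_m=I-P_m$ and $S_m=S\cap E_m$. Then $Q_m\to0$ uniformly on compact sets.

The functional $g$ is even and Fréchet differentiable on $H$, $g(0)=0$, and $g'$ is strongly continuous, i.e. it takes weakly convergent sequences to convergent ones. We assume that, for some $M>0$ and $\sigma\ge0$,

$$\|g'(x)-g'(y)\|\le M\|x-y\|\quad\text{for }x,y\in B, \tag{2.2}$$

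$$\mu(x):=(g'(x),x)>0\quad\text{for }x\in B\setminus\{0\}, \tag{2.3}$$

$$h(x):=g(x)+\tfrac{\sigma}{2}\|x\|^2\quad\text{is convex on }B. \tag{2.4}$$

Condition (2.4) holds for $\sigma\ge M$, and for every $\sigma\ge0$ if $g$ is convex. The iteration is given by the odd continuous map

$$\varphi(x)=\frac{\sigma x+g'(x)}{\|\sigma x+g'(x)\|},\qquad x\in S.$$

Its fixed points are exactly the critical vectors, i.e. the $u\in S$ with $g'(u)=\mu(u)u$.

The functionals of [10] are convex and satisfy these assumptions; for (2.2) see [1, theorem 18.15]. The iteration of [10] is the case $\sigma=2M$.

The set $g'(B)$ is compact. The functions $\mu$ and $g(x)=\int_0^1(g'(tx),x)\,dt$ are weakly sequentially continuous, and $g>0$ on $S$. For $a>0$ put $S^a=\{x\in S;\ g(x)\ge a\}$. Weak limits of sequences in $S^a$ are nonzero, hence

$$\nu(a):=\inf_{x\in S^a}\mu(x)>0 .$$

We put $L=M+\sigma$. The letter $C$ denotes constants which, unless stated otherwise, are independent of $m$, of the iteration index and of the initial vector.

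The ascent property in the first lemma is well known; see [10] and [9].

**LEMMA 2.1:** *For $x,y\in S$,*

$$g(\varphi(x))\ge g(x)+\tfrac12\mu(x)\|\varphi(x)-x\|^2, \tag{2.5}$$

$$g(\varphi(y))\ge g(x)-\tfrac L2\|x-y\|^2. \tag{2.6}$$

*If $a>0$ and $S^a\neq\emptyset$, then $\varphi$ is a Lipschitzian map of $S^a$ into itself, and there is a compact symmetric set $G_a\subset H$ such that $\operatorname{dist}(\varphi^n(x),G_a)\to0$ uniformly for $x\in S^a$.*

*Proof:* The difference $h-g$ is constant on $S$, and $\|h'(x)\|\ge\sigma+\mu(x)$ there. By convexity,

$$h(\varphi(x))-h(x)\ge(h'(x),\varphi(x)-x)=\tfrac12\|h'(x)\|\,\|\varphi(x)-x\|^2 ,$$

which gives (2.5). Since $\varphi(y)$ maximizes $(h'(y),\cdot)$ on $S$ and $h'$ has Lipschitz constant $L$ on $B$,

$$h(\varphi(y))\ge h(y)+(h'(y),\varphi(y)-y)\ge h(y)+(h'(y),x-y)\ge h(x)-\tfrac L2\|x-y\|^2 .$$

This is (2.6). By (2.5) the set $S^a$ is invariant, and by (2.1) $\varphi$ has Lipschitz constant $2L/\nu(a)$ on it.

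Let $G_a$ be the closed convex hull of $\nu(a)^{-1}g'(B)$. It is compact and symmetric. For $x\in S^a$ we have $\varphi(x)=tx+(1-t)w$, where

$$t=\frac{\sigma}{\|h'(x)\|}\le\frac{\sigma}{\sigma+\nu(a)}<1,\qquad w=\frac{g'(x)}{\|h'(x)\|-\sigma}\in G_a .$$

Thus $\operatorname{dist}(\varphi(x),G_a)\le t\operatorname{dist}(x,G_a)$, and the last assertion follows. ∎

Extend $\varphi$ to $H\setminus\{0\}$ by $\Phi=\varphi\circ\pi$. For $x\in S$ write $x_n=\varphi^n(x)$, $n\ge0$. For $0<r<1$ let $X_r$ be the Banach space of sequences $v=\{v_n\}_{n\ge0}\subset H$ with

$$\|v\|_r=\sum_{n\ge0}r^{-n}\|v_n\|<\infty .$$

We look for $v$ such that $x_n+v_n$ is a sequence of iterates starting in $E_m$. The next lemma uses the Ljapunov-Perron method, as in the theory of invariant foliations (see X.-Y. Chen, J. K. Hale and B. Tan [4]).

**LEMMA 2.2:** *Let $g$ be of class $C^2$ near a critical vector $u$, and let $\sigma/(\sigma+\mu(u))<q<1$. Then there exist $r\in(0,q]$, $\rho\in(0,1/3)$, a constant $C$, and a map $\Psi:H\to H$ equal to $\Phi$ on the ball $\|z-u\|\le3\rho$, with the following property. Put*

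$$D(x,v)=\Big(Q_m(x+v_0),\ \{v_{n+1}-\Psi(x_n+v_n)+\Psi(x_n)\}_{n\ge0}\Big).$$

*For every sufficiently large $m$ there is a continuous map $F:S\times X_r\times[0,1]\to X_r$ such that*

$$F(x,v,0)=v,\qquad D(x,F(x,v,t))=(1-t)\,D(x,v), \tag{2.7}$$

$$\|F(x,v,t)\|_r\le C\big(\|v\|_r+\|Q_mx\|\big). \tag{2.8}$$

*Proof:* The map $\Phi=\pi\circ h'\circ\pi$ is of class $C^1$ near $u$, and

$$A:=\Phi'(u)=\frac{\Pi\,(\sigma I+g''(u))\,\Pi}{\sigma+\mu(u)},$$

where $\Pi$ is the orthogonal projection onto $u^\perp$. The operator $g''(u)$ is self-adjoint, and it is compact, being the derivative of a compact map. So $A$ is self-adjoint and differs from $\sigma(\sigma+\mu(u))^{-1}I$ by a compact operator.

Choose $r$ with $\sigma/(\sigma+\mu(u))<r\le q$ such that $\pm r$ are not in the spectrum of $A$. Let $P^+$ and $P^-$ be the spectral projections for $|\lambda|>r$ and $|\lambda|<r$, and let $A_\pm$ be the restrictions of $A$ to their ranges. Then $P^+$ has finite rank, and for some $\theta\in(0,1)$,

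$$\|A_-\|\le\theta r,\qquad\|A_+^{-1}\|\le\theta/r .$$

We take $m$ so large that $\|Q_mP^+\|\le1/2$.

Give $Y=E_m^\perp\times X_r$ the sum norm, and define $\mathcal L:X_r\to Y$ by

$$\mathcal Lv=(Q_mv_0,\{v_{n+1}-Av_n\}).$$

Then $\|\mathcal L\|\le2+\|A\|$. We construct a right inverse of $\mathcal L$. For $(b,f)\in Y$ put

$$w_n=\sum_{0\le i<n}A_-^{\,n-1-i}P^-f_i-\sum_{i\ge n}A_+^{\,n-1-i}P^+f_i .$$

Then $w_{n+1}-Aw_n=f_n$ and

$$r^{-n}\|w_n\|\le\frac1r\sum_{i\ge0}\theta^{|n-1-i|}\,r^{-i}\|f_i\|,\qquad\text{so}\qquad\|w\|_r\le\frac{2\|f\|_r}{r(1-\theta)} .$$

On $E_m^\perp$ the operator $Q_mP^-=I-Q_mP^+$ has an inverse of norm at most $2$. Let $s\in E_m^\perp$ solve $Q_mP^-s=b-Q_mw_0$, and put

$$\Gamma(b,f)=\{w_n+A_-^nP^-s\}_{n\ge0}.$$

The operator $\Gamma$ is linear, $\mathcal L\Gamma=I$, and $\|\Gamma\|\le\kappa$ with $\kappa$ independent of $m$.

Choose $\rho\in(0,1/3)$ so that $\Phi-A$ has Lipschitz constant $1/(2\kappa)$ on the ball $\|z-u\|\le3\rho$. Let $\omega$ be the nearest-point projection onto this ball followed by $\Phi-A$. It has the same Lipschitz constant on $H$. Put $\Psi=A+\omega$. Then

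$$D(x,v)=(Q_mx,0)+\mathcal Lv-\mathcal N(x,v),\qquad \mathcal N(x,v)=\big(0,\{\omega(x_n+v_n)-\omega(x_n)\}\big).$$

The map $\mathcal N:S\times X_r\to Y$ vanishes for $v=0$ and has Lipschitz constant $1/(2\kappa)$ in $v$. It is continuous in $x$ by dominated convergence, hence jointly continuous. Also $\|D(x,v)\|\le\|Q_mx\|+C\|v\|_r$.

For $\zeta\in Y$, the equation $D(x,v+\Gamma\zeta)=(1-t)D(x,v)$ is equivalent to

$$\zeta=-t\,D(x,v)+\mathcal N(x,v+\Gamma\zeta)-\mathcal N(x,v).$$

The right-hand side is a contraction in $\zeta$ with constant $1/2$. Its fixed point depends continuously on $(x,v,t)$ and satisfies $\|\zeta\|\le2t\|D(x,v)\|$. The map $F(x,v,t)=v+\Gamma\zeta$ therefore satisfies (2.7) and (2.8). ∎

The number $r$ and the rank of $P^+$ depend on $u$, and on a continuum of critical vectors there may be no common choice of $r$. We therefore apply the local corrections one after another, in order of increasing $r$. By (2.7), an equation that has been satisfied remains satisfied.

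**THEOREM 2.1:** *Let $c>0$, let $K\subset S^c$ be a nonempty compact symmetric set, and let $Z$ be the set of critical vectors $u\in K$ with $g(u)=c$. Suppose that $g$ is of class $C^2$ near $Z$, and that $q\in(0,1)$ satisfies $q>\sigma/(\sigma+\mu(u))$ for all $u\in Z$. Then there exist $C$ and $m_0$ such that for each $m\ge m_0$ there is an odd continuous map $R:K\to S_m$ with*

$$g(\varphi^n(R(x)))\ge c-C\|Q_mx\|^2q^{2n}\qquad(x\in K,\ n\ge1), \tag{2.9}$$

$$\|\varphi^n(R(u))-u\|\le C\|Q_mu\|\,q^n\qquad(u\in Z,\ n\ge0). \tag{2.10}$$

*Proof:* Suppose first that $Z\ne\emptyset$. Apply lemma 2.2 at each point of the compact set $Z$. Select $u_1,\dots,u_J\in Z$, with corresponding $r_j,\rho_j,\Psi_j,D_j,F_j$, such that the set

$$U=\bigcup_{j=1}^J\{x\in K;\ \|x-u_j\|<\rho_j/2\ \text{ or }\ \|x+u_j\|<\rho_j/2\}$$

contains $Z$. Number them so that $r_1\le\dots\le r_J\le q$, and put $\rho=\min_j\rho_j$. The selection does not depend on $m$. Let $\chi_j:H\to[0,1]$ be continuous, equal to $1$ for $\|x-u_j\|\le\rho_j/2$ and to $0$ for $\|x-u_j\|\ge\rho_j$.

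Put $v^0=0$ and define $v^j:K\to X_{r_j}$ successively by

$$v^j(x)=\begin{cases}F_j\big(x,v^{j-1}(x),\chi_j(x)\big)&\text{if }\|x-u_j\|\le\rho_j,\\ -F_j\big(-x,v^{j-1}(-x),\chi_j(-x)\big)&\text{if }\|x+u_j\|\le\rho_j,\\ v^{j-1}(x)&\text{otherwise.}\end{cases}$$

This is meaningful because the two balls are disjoint and $\|\cdot\|_{r_j}\le\|\cdot\|_{r_{j-1}}$ for $j\ge2$. By induction $v^j$ is odd and continuous, since on the boundaries of the balls the formulas give $v^{j-1}(x)$. From (2.8) we obtain $\|v^j(x)\|_{r_j}\le C\|Q_mx\|$, whence

$$\|v^j_n(x)\|\le C\|Q_mx\|\,q^n\qquad(0\le j\le J,\ n\ge0). \tag{2.11}$$

Put $\delta_m=\max_{x\in K}\|Q_mx\|$. Since $\delta_m\to0$, we may assume that all the norms in (2.11) are at most $\rho$.

For $x\in K$ let $T(x)\in\{1,2,\dots,\infty\}$ be the first $n$ with $\|x_n-x\|\ge\rho$. Call a sequence $v$ with $\sup_n\|v_n\|\le\rho$ *exact at $x$* if

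$$x+v_0\in E_m,\qquad x_{n+1}+v_{n+1}=\Phi(x_n+v_n)\quad\text{for }0\le n<T(x).$$

As $\Phi$ is odd and $T$ is even, $v$ is exact at $x$ if and only if $-v$ is exact at $-x$.

Suppose that $\|x-u_j\|\le\rho_j$. For $n<T(x)$, both $x_n$ and $x_n+v_n$ lie within $3\rho_j$ of $u_j$, where $\Psi_j=\Phi$. Thus $v$ is exact at $x$ if and only if the first component of $D_j(x,v)$ vanishes, together with the entries of index $n<T(x)$ of its second component. By (2.7) and symmetry we conclude that:

- if $v^{j-1}(x)$ is exact at $x\in K$, then so is $v^j(x)$;
- if $\|x-u_j\|<\rho_j/2$ or $\|x+u_j\|<\rho_j/2$, then $v^j(x)$ is exact at $x$.

Consequently $v(x):=v^J(x)$ is exact at every $x\in U$. If $Z=\emptyset$, we simply take $v=0$ and $U=\emptyset$.

In both cases put

$$R(x)=\pi\big(P_m(x+v_0(x))\big).$$

We have $\|P_m(x+v_0(x))-x\|\le C\|Q_mx\|$. So for large $m$ the map $R:K\to S_m$ is defined, odd and continuous, and by (2.1),

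$$\|R(x)-x\|\le C\|Q_mx\|. \tag{2.12}$$

Write $y_n=\varphi^n(R(x))$. By (2.5), the sequence $g(y_n)$ is nondecreasing.

Let $x\in K\setminus U$. Either $g(x)>c$ or $x$ is not critical, so $g(\varphi(x))>c$ by (2.5). Since $K\setminus U$ is compact, $g\circ\varphi>c$ also at all points of $S$ within some fixed distance of it. For large $m$, (2.12) therefore gives $g(y_n)>c$ for all $n\ge1$.

Let now $x\in U$ and $T=T(x)$. By exactness, $y_1=\Phi(x+v_0(x))$, and $y_n=x_n+v_n(x)$ for all integers $1\le n\le T$. From (2.11) and (2.12),

$$\|y_n-x_n\|\le C\|Q_mx\|\,q^n\qquad(0\le n\le T).$$

If $x\in Z$, then $x_n=x$ and $T=\infty$, which proves (2.10). In general, (2.6) yields

$$g(y_{n+1})\ge g(x_n)-C\|Q_mx\|^2q^{2n}\qquad(0\le n\le T). \tag{2.13}$$

As $g(x_n)\ge c$, this proves (2.9) for $1\le n\le T+1$.

It remains to treat $n>T+1$ when $T<\infty$. Here we use the fact that iterates cannot travel far without increasing $g$, which is the "improve or localize" principle of [8]. By (2.5) and the Cauchy inequality,

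$$g(x_T)\ge c+\frac{\nu(c)}2\sum_{n<T}\|x_{n+1}-x_n\|^2\ge c+\frac{\nu(c)\rho^2}{2T}.$$

Together with (2.13) this gives

$$g(y_{T+1})\ge c+\frac1T\Big(\frac{\nu(c)\rho^2}{2}-C\delta_m^2\,Tq^{2T}\Big).$$

Since $Tq^{2T}\le1/(1-q^2)$, the bracket is positive for large $m$, independently of $x$. Hence $g(y_n)\ge c$ for all $n\ge T+1$. ∎

## 3. GEOMETRIC CONVERGENCE TO THE LJUSTERNIK-SCHNIRELMANN CRITICAL VALUES

The order (or genus) $\operatorname{ord}K$ of a nonempty compact symmetric set $K\subset S$ is the least $d$ for which there is an odd continuous map $K\to\mathbb R^d\setminus\{0\}$, and $\operatorname{ord}\emptyset=0$. The covering definition in [10] gives the same number. We need three standard properties (see [14, section 7]):

- if there is an odd continuous map $K\to K'$, then $\operatorname{ord}K\le\operatorname{ord}K'$;
- $K$ has a neighbourhood in $S$ in which every compact symmetric set has order at most $\operatorname{ord}K$;
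- the unit sphere of a $d$-dimensional subspace has order $d$.

Let $V_k$ be the family of compact symmetric subsets of $S$ of order at least $k$, and

$$\gamma_k=\sup_{K\in V_k}\min_{x\in K}g(x)>0 .$$

Denote by $Z_k$ the set of critical vectors $u$ with $g(u)=\gamma_k$. For $\dim E_m\ge k$ our approximations are

$$\gamma_k^{m,n}=\sup_{K\in V_k,\ K\subset S_m}\ \min_{y\in K}\ g(\varphi^n(y)). \tag{3.1}$$

They are nondecreasing in $n$ by (2.5), and $\gamma_k^{m,n}\le\gamma_k$ because $\varphi^n(K)\in V_k$. The numbers $\gamma_k^{m,0}$ are the Galerkin values. For $K\in V_k$ we have $\pi(P_mx)\to x$ uniformly on $K$, which gives the familiar relation

$$\lim_{m\to\infty}\gamma_k^{m,0}=\gamma_k. \tag{3.2}$$

We shall also need a standard consequence of compactness.

**LEMMA 3.1:** *The set $Z_k$ is nonempty and compact, and there is $K\in V_k$ with $Z_k\subset K\subset S^{\gamma_k}$.*

*Proof:* Put $a=\gamma_k/2$ and $c_i=\gamma_k-a/i$, and choose $K^i\in V_k$ with $K^i\subset S^{c_i}$. By lemma 2.1 the symmetric set

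$$\Sigma=G_a\cup\bigcup_{i\ge1}\varphi^i(K^i)$$

is compact. The compact sets $\Sigma\cap S^{c_i}\supset\varphi^i(K^i)$ belong to $V_k$ and decrease to $K=\Sigma\cap S^{\gamma_k}$. They eventually lie in any neighbourhood of $K$, so $K\in V_k$.

Fixed points of $\varphi$ in $S^a$ belong to $G_a$. Hence $Z_k$ is a closed subset of $K$. If it were empty, (2.5) would give $\min_{\varphi(K)}g>\gamma_k$, contrary to $\varphi(K)\in V_k$. ∎

Put

$$q_k=\max_{u\in Z_k}\frac{\sigma}{\sigma+\mu(u)}<1,$$

and fix $q\in(q_k,1)$. To obtain critical vectors, let $y^{(n)}$ be any point of $S_m$ minimizing the continuous function

$$\Theta_n(y)=\max_{1\le j\le n}q^{-2j}\,\big|g(\varphi^j(y))-\gamma_k^{m,j}\big|, \tag{3.3}$$

and put $z_n=\varphi^n(y^{(n)})$.

**THEOREM 3.1:** *Let the standing assumptions of section 2 hold, let $g$ be of class $C^2$ in a neighbourhood of $Z_k$, and let $q_k<q<1$. Then there exist $m_0$, $C$ and positive numbers $\varepsilon_m\to0$ such that for every fixed $m\ge m_0$:*

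*(i) there is a set $K_1\in V_k$, $K_1\subset S_m$, such that for all $n\ge1$,*

$$\gamma_k-\varepsilon_m^2q^{2n}\le\min_{y\in K_1}g(\varphi^n(y))\le\gamma_k^{m,n}\le\gamma_k ;$$

*(ii) for every $u\in Z_k$ there is $y\in K_1$ with $\|\varphi^n(y)-u\|\le\varepsilon_mq^n$ for all $n\ge0$;*

*(iii) for all $n\ge2$,*

$$|g(z_n)-\gamma_k|\le2\varepsilon_m^2q^{2n},\qquad\|\mu(z_n)z_n-g'(z_n)\|\le C\varepsilon_mq^n ;$$

*(iv) every subsequence of $\{y^{(n)}\}$ has a convergent subsequence. If $y^{(n_i)}\to y$, then $z_{n_i}$ converges to some $u\in Z_k$, and for all $j\ge1$,*

$$\|\varphi^j(y)-u\|+|\mu(\varphi^j(y))-\mu(u)|\le C\varepsilon_mq^j .$$

*Proof:* Apply theorem 2.1 with $c=\gamma_k$ to the set $K$ of lemma 3.1; then $Z=Z_k$. Put $K_1=R(K)$. Since $R$ is odd and continuous, $K_1\in V_k$. Assertions (i) and (ii) follow from (2.9) and (2.10), because $\max_{x\in K}\|Q_mx\|\to0$. We increase $m_0$ so that $2\varepsilon_m^2\le\gamma_k/2$ for $m\ge m_0$.

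Take $u\in Z_k$ and $y$ as in (ii). The sequence $g(\varphi^j(y))$ is nondecreasing and tends to $\gamma_k$. By (i), both $g(\varphi^j(y))$ and $\gamma_k^{m,j}$ lie in $[\gamma_k-\varepsilon_m^2q^{2j},\gamma_k]$. Therefore $\Theta_n(y^{(n)})\le\Theta_n(y)\le\varepsilon_m^2$, and

$$|g(\varphi^j(y^{(n)}))-\gamma_k|\le2\varepsilon_m^2q^{2j}\qquad(1\le j\le n). \tag{3.4}$$

In particular these iterates lie in $S^{\gamma_k/2}$. From (2.5) and (3.4) we obtain

$$\|\varphi^{j+1}(y^{(n)})-\varphi^j(y^{(n)})\|\le C\varepsilon_mq^j \tag{3.5}$$

for $1\le j<n$. As $\varphi$ is Lipschitzian on $S^{\gamma_k/2}$, this also holds for $j=n\ge2$, with a larger $C$. For $z\in S$ we have

$$\|\mu(z)z-g'(z)\|=\operatorname{dist}(h'(z),\mathbb Rz)\le\|h'(z)\|\,\|\varphi(z)-z\|\le L\|\varphi(z)-z\| .$$

Thus (iii) follows from (3.4) and (3.5) with $j=n$.

The first assertion of (iv) holds because $S_m$ is compact. If $y^{(n_i)}\to y$, then (3.4) and (3.5) hold with $y$ in place of $y^{(n)}$, for every $j\ge1$. So $\varphi^j(y)$ converges to a fixed point $u$ with $g(u)=\gamma_k$, and $\|\varphi^j(y)-u\|\le C\varepsilon_mq^j$. The estimate for the eigenvalues follows since $\mu$ is Lipschitzian on $B$. Finally, (3.5) gives $\|z_{n_i}-\varphi^j(y^{(n_i)})\|\le C\varepsilon_mq^j$ for $n_i\ge j$. Letting first $i\to\infty$ and then $j\to\infty$, we get $z_{n_i}\to u$. ∎

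**COROLLARY 3.1:** *Let $g$ satisfy the assumptions of theorem 3.1 and be convex, and take $\sigma=0$. Then for every $q\in(0,1)$, assertions (i)–(iv) hold for all sufficiently large $m$.*

*Proof:* In this case $q_k=0$. ∎

For example, let $\Omega\subset\mathbb R^d$ be a bounded domain, $H=H_0^1(\Omega)$ and $g(x)=\frac1p\int_\Omega|x|^p$, where $p>2$ and $p(d-2)<2d$. Corollary 3.1 applies for every $k$, and $\varphi$ is the normalized inverse iteration for the Lane-Emden equation.

We now replace (3.1) by a construction using finitely many evaluations of $g$ and $g'$. Let $m,l,n$ be positive integers with $d=\dim E_m\ge k$. In orthonormal coordinates of $E_m$, divide the boundary of $[-l,l]^d$ into unit cubes, take the barycentric subdivision, and project it onto $S_m$ by $\pi$. This symmetric triangulation has at most $(5l)^d$ vertices, and its simplices have diameter at most $2\sqrt d/l$.

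Let $\mathcal T(t)$ be the union of the simplices all of whose vertices $w$ satisfy $g(\varphi^n(w))\ge t$. Let $\tau$ be the largest $t$ with $\operatorname{ord}\mathcal T(t)\ge k$. Let $\Delta$ be the maximum of $\|\varphi^n(w)-\varphi^n(w')\|$ over vertices $w,w'$ of a common simplex, and put

$$\beta(m,l,n)=\tau-2L\Delta^2 .$$

This number is determined by at most $(n+1)(5l)^d$ evaluations. Finally, let $\beta_N$ be the maximum of $0$ and of all $\beta(m,l,n)$ with

$$5\,(mln)^2\,(n+1)(5l)^d\le N. \tag{3.6}$$

Since $\sum_{m,l,n}(mln)^{-2}<5$, at most $N$ evaluations determine $\beta_N$. Neither $m_0$ nor $q$ has to be known. We count evaluations only, and not the work of finding the order of a finite complex.

**COROLLARY 3.2:** *Under the standing assumptions of section 2, $\beta_N\le\gamma_k$ and $\beta_N\to\gamma_k$. If $g$ is also of class $C^2$ near $Z_k$, there exist $C$ and $\alpha>0$, independent of $N$, such that*

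$$0\le\gamma_k-\beta_N\le CN^{-\alpha}.$$

*Proof:* If $\Delta\ge1$, then $\beta(m,l,n)<0$, because $g\le M/2$ on $S$. Let $\Delta<1$, and let $f:\mathcal T(\tau)\to H$ interpolate the vectors $\varphi^n(w)$ linearly in barycentric coordinates. This map is odd and continuous. Each value $f(y)$ lies within $\Delta$ of a unit vector $\varphi^n(w)$ at which $g\ge\tau$. So $f(y)\ne0$, and (2.1) and (2.6) give

$$g\big(\varphi(\pi(f(y)))\big)\ge\tau-2L\Delta^2 .$$

The image of $\varphi\circ\pi\circ f$ belongs to $V_k$, hence $\beta(m,l,n)\le\gamma_k$.

Let $\Lambda\ge1$ be a Lipschitz constant of $\varphi$ on $S^a$, where $a=\min_{S_m}g$, and put $e=2\Lambda^n\sqrt d/l$. Then $\Delta\le e$. Let $K\in V_k$, $K\subset S_m$, and let $w$ be a vertex of a simplex containing $y\in K$. By (2.6),

$$g(\varphi^n(w))\ge g(\varphi^{n-1}(y))-Le^2/2 .$$

Thus $K\subset\mathcal T(t)$ for $t=\min_Kg\circ\varphi^{n-1}-Le^2/2$, and so $\tau\ge t$. It follows that

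$$\beta(m,l,n)\ge\gamma_k^{m,n-1}-10Ld\,\Lambda^{2n}l^{-2}. \tag{3.7}$$

Every triple satisfies (3.6) for large $N$. Taking $n=1$ in (3.7), letting $l\to\infty$ and then using (3.2), we obtain $\beta_N\to\gamma_k$.

In the $C^2$ case, fix $q$ and $m\ge m_0$ as in theorem 3.1, and allow constants to depend on them. For $l=\lceil(\Lambda/q)^n\rceil$, (3.7) gives $\gamma_k-\beta(m,l,n)\le Cq^{2n}$. The left-hand side of (3.6) is then at most $b^n$ for some constant $b>1$. The choice $n=\lfloor\log N/\log b\rfloor$ proves the estimate with $\alpha=2\log(1/q)/\log b$. ∎

## 4. SHARPNESS OF THE RATE AND OF THE ASSUMPTIONS

Let $k$ and the subspaces $E_m$ be given, and let $E$ be the linear span of their union. By the Baire theorem, a subspace of countable dimension is proper and so has empty interior. We can therefore choose a dense sequence $w_i$ with $w_i\notin E+\operatorname{span}\{w_1,\dots,w_{i-1}\}$. Orthonormalization gives a basis $\{e_i\}$ of $H$, no nonzero finite combination of which lies in $E$.

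Write $\xi_i=\xi_i(x)=(x,e_i)$. Each $y\in S_m$ has infinitely many nonzero coordinates. By compactness there exist $N_m$ and $\eta_m>0$ such that

$$\max_{k+m<i\le N_m}|\xi_i(y)|\ge\eta_m\qquad(y\in S_m). \tag{4.1}$$

All the functionals below are even, vanish at $0$, and have a strictly monotone, strongly continuous and globally Lipschitzian gradient. So they satisfy assumptions (2.1)–(2.4) of [10], as well as our standing assumptions for every $\sigma\ge0$.

**THEOREM 4.1:** *There exist functionals with these properties such that, for every $\sigma\ge0$ and every $m$ with $\dim E_m\ge k$, respectively:*

*(i) $g$ is quadratic and $\liminf_{n\to\infty}(\gamma_k-\gamma_k^{m,n})^{1/(2n)}>q_k$;*

*(ii) $\lim_{n\to\infty}\gamma_k^{m,n}<\gamma_k$.*

*Thus theorem 3.1 fails for $q\le q_k$, and it fails if the $C^2$ assumption is omitted.*

*Proof:* (i) Put $g(x)=\frac12\sum_i\lambda_i\xi_i^2$ with $\lambda_i=1/i$. By the definition of the order, every $K\in V_k$ meets the invariant set

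$$S'=\{x\in S;\ \xi_1=\dots=\xi_{k-1}=0\}.$$

Hence $\gamma_k=\lambda_k/2$, $Z_k=\{\pm e_k\}$ and $q_k=\sigma/(\sigma+\lambda_k)$. For $x\in S'$ and $i>k$,

$$|\xi_i(\varphi(x))|\ge\frac{\sigma+\lambda_i}{\sigma+\lambda_k}\,|\xi_i(x)|,\qquad\gamma_k-g(x)\ge\tfrac12(\lambda_k-\lambda_{k+1})\,\xi_i(x)^2 .$$

Using (4.1) at a point of $K\cap S'$ for each $K$ admitted in (3.1), we obtain

$$\gamma_k-\gamma_k^{m,n}\ge\tfrac12(\lambda_k-\lambda_{k+1})\,\eta_m^2\Big(\frac{\sigma+\lambda_{N_m}}{\sigma+\lambda_k}\Big)^{2n},$$

which proves (i).

(ii) The function $p(t)=2t|t|/(1+t^2)$ is odd, strictly increasing and has Lipschitz constant $2$. It satisfies $|p(t)|\le\min(|t|,2)$, $p(1)=1$, and $p(t)<t$ for $0<t<1$. Put $a_i=\min(2^{-i},\eta_1,\dots,\eta_i)$ and

$$p_i(t)=t\quad(i\le k),\qquad p_i(t)=a_i\,p(t/a_i)\quad(i>k),\qquad g(x)=\sum_i\int_0^{\xi_i}p_i(t)\,dt .$$

Then $g'(x)=\sum_ip_i(\xi_i)e_i$ is strictly monotone and Lipschitzian. It is strongly continuous because $|p_i|\le2^{1-i}$ for $i>k$. On $S$,

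$$\tfrac12-g(x)=\sum_{i>k}\int_0^{|\xi_i|}(t-p_i(t))\,dt\ge0, \tag{4.2}$$

with equality on the unit sphere of $\operatorname{span}\{e_1,\dots,e_k\}$. So $\gamma_k=1/2$.

For $x\in S$ we have $\|\sigma x+g'(x)\|\le\sigma+1$. Therefore $|\xi_i(x)|\ge a_i$ implies

$$|\xi_i(\varphi(x))|\ge\frac{\sigma a_i+p_i(a_i)}{\sigma+1}=a_i .$$

By (4.1), each $y\in S_m$ satisfies $|\xi_i(y)|\ge a_i$ for some $i$ with $k+m<i\le N_m$, and so do all its iterates. By (4.2), for every $n$,

$$\tfrac12-g(\varphi^n(y))\ge a_{N_m}^2\int_0^1(t-p(t))\,dt>0 .$$

This proves (ii). ∎

**EXAMPLE 4.1:** Without the gap assumption, an arbitrary nearly optimal initial set, as in [10], is not enough. Let

$$g(x)=\frac12\sum_{i\le k+1}\xi_i^2+\frac12\sum_{i>k+1}\frac{\xi_i^2}{i}-\psi(\xi_{k+1}),\qquad\psi(t)=\eta\,\exp(-1/t^2)\sin^2(1/t),$$

where $\psi(0)=0$ and $\eta>0$ is so small that $|\psi''|\le1/2$. Then $g$ is of class $C^\infty$ and $\gamma_k=1/2$.

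There are numbers $t_i\in(0,1)$, $t_i\to0$, with $\psi'(t_i)=0<\psi(t_i)$. The vectors $u_i=\sqrt{1-t_i^2}\,e_1+t_ie_{k+1}$ are critical, and their values $1/2-\psi(t_i)$ tend to $\gamma_k$ from below. The unit spheres $K^i$ of $\operatorname{span}\{u_i,e_2,\dots,e_k\}$ have order $k$, and $\min_{K^i}g\to\gamma_k$. Nevertheless,

$$\min_{x\in K^i}g(\varphi^n(x))\le g(u_i)<\gamma_k\qquad\text{for all }n .$$

So the construction of [10] fails to reach $\gamma_k$ from each of these sets, whereas theorem 3.1 applies to $g$.
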